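# Short-Range Interaction and the Length of Deep Inference Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kahramanoğulları showed that the deep inference system for multiplicative linear logic stays complete when the switch rule is restricted to deep, lazy and interacting instances. Derivations in his system MLSdli can have quadratic length. We show that a much smaller class of derivations is complete, units included: it suffices to bring together, one pair at a time, complementary atoms at distance at most $\log_2(n/2)$, where $n$ is the size of the formula. This radius is optimal, and every such derivation has at most $n\log_2 n$ steps. We then determine the cost of the restrictions of MLSdli. For unit-free formulas, its shortest proofs have worst-case length $\Theta(n\log n/(\log\log n)^2)$, whereas the unrestricted switch gives linear length. For classical logic, with the two units counted as complementary atoms, we show that the restricted system polynomially simulates the unrestricted cut-free system.

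## Introduction

The cost of proof search depends on how many choices are available at a step and on how many steps a derivation can take. Deep inference [10] allows rules to be applied inside formulas. This can make proofs much shorter than in the sequent calculus [3], but it also enlarges the search space. In multiplicative linear logic (MLL), most of the additional choices come from the switch rule
$$
\mathsf s\ \frac{S([U ⅋ R]\otimes T)}{S[U ⅋ (R\otimes T)]}\ ,
$$
which, read upwards, moves $U$ next to $R$.

Kahramanoğulları [11] restricted this rule in three ways: $U$ must not be a par, $R$ must not be a copar (a tensor), and the two must contain complementary atoms. His main theorem is that the resulting system MLSdli is complete for MLL. He bounded the length of its proofs by $O(n^2)$. He also showed that the corresponding classical system KSdli is complete and polynomially simulates the cut-free sequent calculus. Further refinement of the interaction condition was left open.

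Later work carried the method to the exponentials [12] and studied the balance between deep and shallow rule instances [13]. Bruscoli and Straßburger [4] proved a quadratic bound on the maximal length of derivations with switch, medial and mix. Galor and Schalk [9] counted unrestricted switches in translations from the sequent calculus. We know of no subquadratic upper bound and no superlinear lower bound on the shortest proofs in MLSdli.

In MLSdli, consecutive switches may be justified by unrelated atoms, and these atoms may be arbitrarily far apart. We remove both freedoms. A derivation is divided into *rounds*, each of which brings one complementary pair together. This is the mechanism of Chaudhuri's subformula linking [5], applied to atoms. We then allow only pairs at logarithmic distance. Our results are the following, for structures of size $n$.

1. With or without units, these short-range derivations are complete for MLL. All of them have length at most $n\log_2 n$, and their number is $2^{O(n\log n)}$, against $2^{\Omega(n^2\log n)}$ for MLSdli in the worst case. The radius cannot be reduced (Theorem 2.5). If the bound on the distance is dropped, one atom of each pair, other than $\bot$, can be prescribed arbitrarily (Theorem 2.6).
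2. For unit-free structures, the worst-case length of a shortest MLSdli proof is $\Theta(n\log n/(\log\log n)^2)$ (Theorem 3.1). Hence no complete refinement of MLSdli improves our $n\log_2 n$ bound by more than a factor $O((\log\log n)^2)$.
3. KSdli polynomially simulates the whole unrestricted cut-free system KSu (Theorem 4.1). As in [11], true and false count as complementary atoms.

Section 1 fixes the systems and the notation. Sections 2, 3 and 4 prove these results in turn. Logarithms are to base 2.

## 1. Structures and Their Proofs

**Definition 1.1.** An *atom* is a literal $a,\bar a,b,\dots$ or one of the units $1,\bot$. The atoms $a,\bar a$ are *complementary*, and so are $1,\bot$. *Structures* are built from atoms by *par* $[R ⅋ T]$ and *copar* $(R\otimes T)$, modulo associativity and commutativity. The *size* of a structure is its number of atom occurrences.

**Definition 1.2** ([11]). The system MLSu consists of $\mathsf s$ and the rules
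$$
\mathsf{ai}{\downarrow}\ \frac{S\{1\}}{S[a ⅋ \bar a]}\qquad
\mathsf u_1{\downarrow}\ \frac{S\{R\}}{S[R ⅋ \bot]}\qquad
\mathsf u_2{\downarrow}\ \frac{S\{R\}}{S(R\otimes 1)}\ .
$$
An instance of $\mathsf s$ is an instance of $\mathsf{dlis}$ if

- $U$ is a copar or an atom other than $\bot$,
- $R$ is a par or an atom other than $1$, and
- $U$ and $R$ contain complementary atoms.

MLSdli is MLSu with $\mathsf{dlis}$ in place of $\mathsf s$. A *proof* is a derivation with premise $1$. The *length* of a derivation is its number of rule instances.

We always apply rules from conclusion to premise. MLSu proves exactly the theorems of MLL [11, Section 1], and we call these structures *provable*. Switch preserves size, and each other rule lowers it by one. So a proof of a structure of size $n$ has exactly $n-1$ steps other than switches. A structure is *reduced* if neither unit rule applies. The unit rules preserve provability in both directions.

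**Definition 1.3.** A *layout* is a finite tree in which *sites* and *items* alternate, with a site at the root. A site has one or more items as children and denotes their par. An item is an atom, or a copar with two or more sites as children. A site is *flat* if its only item is a copar. The *canonical* layout of a structure is the one with no flat site, except possibly the root.

**Lemma 1.4.** *Let $U\ne\bot$ be an item of a site $s$. Let $s'$ be a non-flat site inside another item of $s$. Suppose that $s'$ does not denote $1$ and contains an atom complementary to an atom of $U$. Then $U$ can be moved to $s'$ by instances of $\mathsf{dlis}$, one for each non-flat site on the way, counting $s'$ but not $s$.*

*Proof.* Let $R$ be the structure denoted by the first non-flat site on the way. By associativity, $R$ is a factor of a copar that is an item of $s$. It is a par or an atom other than $1$, and it contains $s'$. So $\mathsf{dlis}$ moves $U$ to this site. Repeat. ∎

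**Definition 1.5.** A *plan* for a layout is a tree whose nodes $v$ carry sets $\Gamma(v)$ of items, as follows.

- The root carries the items of the root site.
- At an inner node $v$, one copar $V\in\Gamma(v)$ is *principal*, and $v$ has one child for each site of $V$. The other elements of $\Gamma(v)$ are distributed among the children. Each child $c$ also receives the items of its site. We call these the *pieces of $c$*, and this site the *site of $c$*.
- A leaf carries two complementary literals or one unit $1$, together with any number of occurrences of $\bot$.

The site of the root is the root site.

**Proposition 1.6.** *A structure is provable if one of its layouts has a plan. The canonical layout of a provable structure has a plan.*

*Proof.* A plan abbreviates a sequent proof. For the converse we use Andreoli's focusing theorem [1]. It gives a cut-free proof with atomic axioms in which pars and $\bot$ are decomposed as soon as they appear, and in which a chosen tensor is decomposed down to its maximal non-tensor subformulas. Each such group of tensor rules becomes one node. Instead of deleting a $\bot$, we carry it to some leaf. ∎

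**Remark 1.7.** MLSu has proofs of length $O(n)$. Follow a plan, and use at most one switch for each child, to move its entire context into its site.

## 2. Interaction at Short Range

### 2.1. Directing the Switch

**Example 2.1.** Put $A_0=(a_1\otimes\dots\otimes a_m)$ and $A_{i+1}=[(A_i\otimes b_i) ⅋ \bar b_i]$. The provable structure $[A_{m+1} ⅋ \bar a_1 ⅋\dots ⅋ \bar a_m]$ has size $n=4m+2$. In MLSdli each $\bar a_j$ can descend through the pars $A_m,\dots,A_1$, and the descents can be interleaved freely. This gives $(m^2)!/(m!)^m=2^{\Omega(n^2\log n)}$ derivations of length $m^2$.

**Definition 2.2.** A *pair* in a reduced structure consists of two complementary atom occurrences $x,y$ whose lowest common ancestor in the canonical layout is a site. Their *distance* is the number of copars of that layout containing exactly one of them.

A *round* on the pair proceeds as follows. Let $U,V$ be the items of the lowest common site that contain $x$ and $y$.

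1. If one of $U,V$ is $\bot$, delete it by $\mathsf u_1{\downarrow}$.
2. If both are literals, apply $\mathsf{ai}{\downarrow}$ to them.
3. Otherwise choose one of them that is a copar. Move the other into the site of that copar which contains $x$ or $y$, and repeat with the new lowest common site.

After (1) or (2), apply the unit rules in a fixed order until the structure is reduced.

The target site in (3) has not been changed earlier in the round, so it is not flat and does not denote $1$. Thus (3) is one instance of $\mathsf{dlis}$. It offers at most two choices and lowers the distance by one. Every round lowers the size.

**Definition 2.3.** A derivation is *short-range* if it first reduces its conclusion, in the fixed order, and then performs rounds on pairs at distance at most $\log(m/2)$. Here $m$ is the size at the start of the round. The last round may be incomplete.

### 2.2. Correctness

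**Lemma 2.4.** *Let $x,y$ be complementary atoms in the same leaf of a plan for the canonical layout of a reduced structure. Then they form a pair, and some round on it ends in a provable structure.*

*Proof.* Atoms in different sites of a copar reach different leaves, so $x,y$ form a pair. We maintain a plan with $x,y$ in the same leaf. Consider the branch leading to that leaf. The items $U,V$ enter this branch at the same node.

In case (3), each copar among $U,V$ is principal somewhere on the branch. Say $V$ is principal first, at the node $v$. Then $U$ accompanies $V$ up to $v$. There it passes to the child on the branch, whose site is the site of $V$ containing $x$ or $y$. Move $U$ into this site, and delete it as a separate item from the nodes up to and including $v$. The result is a plan for the new layout, with the same leaves.

In case (1), delete the $\bot$ from the plan. In case (2), replace $x,y$ by $1$ throughout. The final unit rules preserve provability. ∎

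**Theorem 2.5.** *Let $P$ be a structure of size $n$, with units allowed.*

1. *$P$ is provable if and only if it has a short-range proof.*
2. *Every short-range derivation with conclusion $P$ has length at most $n\log n$. There are $2^{O(n\log n)}$ such derivations.*
3. *Whenever $n\geq2$ is a power of two, some reduced provable structure of size $n$ has no pair at distance less than $\log(n/2)$.*

*Proof.* (1) Short-range proofs are MLSdli proofs, so they are sound. Conversely, take a plan for a reduced provable structure of size $m$, other than $1$. No leaf consists of $1$ alone, because the site of that leaf would denote $1$. So every leaf contains two complementary atoms, and there are at most $m/2$ leaves.

Every inner node has at least two children. Hence some leaf has depth at most $\log(m/2)$. Each copar containing an atom of this leaf is principal on its branch. The leaf therefore contains a pair at distance at most $\log(m/2)$. Apply Lemma 2.4 and induct on the size.

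(2) There are at most $n-1$ rounds, each with at most $\log(n/2)$ switches, and at most $n-1$ other steps. The total is at most $(n-1)\log n$. A complete round is determined by one of at most $n^2$ pairs and at most $\log(n/2)$ binary choices. This gives the bound on the number of derivations.

(3) Let $A$ be a complete binary formula of depth $h$, with alternating connectives and distinct variables. Then $[A ⅋ \bar A]$ is provable and has size $2^{h+1}$. Each of the $h$ connectives above a literal is a copar in exactly one of $A,\bar A$. So every pair has distance $h$. ∎

A second refinement trades the bound on distance for a smaller choice of pairs.

**Theorem 2.6.** *Let $P\neq1$ be reduced and provable, and let $x$ be any occurrence in $P$ of an atom other than $\bot$. Then some round on a pair containing $x$ ends in a provable structure. So proof search by rounds is complete under every rule for selecting such an $x$.*

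*Proof.* As in the preceding proof, the leaf of $x$ contains an atom complementary to $x$. Apply Lemma 2.4. ∎

Under this discipline at most $2r$ switches are available at the start of a round, where $r$ is the number of occurrences of the complement of $x$. At most two are available at each later step.

### 2.3. Relation with Subformula Linking

Chaudhuri [5] developed a calculus for linear logic in which a user links two distant subformulas and the rules then bring them together. The idea of a round belongs to that work. What we add is that the link can always be taken within an optimal logarithmic radius, which bounds the length of every derivation, or alternatively that one of its ends can be prescribed. Focusing [1, 6] enters our argument only through Proposition 1.6.

## 3. Interaction and Proof Length

Let $L(n)$ be the maximum, over provable unit-free structures of size at most $n$, of the length of a shortest MLSdli proof. These proofs may use the units that $\mathsf{ai}{\downarrow}$ creates.

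**Theorem 3.1.** $\displaystyle L(n)=\Theta\!\left(\frac{n\log n}{(\log\log n)^2}\right).$

The mechanism behind both bounds is visible in Lemma 1.4. An item pays one switch for each non-flat site that it passes. A site can be flattened once for all later traffic, but only by moving its own items away first.

### 3.1. The Lower Bound

A *frame* is a rooted tree in which every inner node has at least two children, together with an inner ancestor $\beta(\ell)$ for each leaf $\ell$. For each leaf take fresh variables $b_\ell,c_\ell,d_\ell$, said to have *colour* $\ell$. There are two *tokens* of this colour:

- the *lock* $b_\ell$, placed at $\beta(\ell)$;
- the *key* $(\bar b_\ell\otimes c_\ell\otimes d_\ell)$, placed at the root.

A leaf denotes $Q_\ell=[\bar c_\ell ⅋ \bar d_\ell]$. An inner node denotes the par of its tokens and of the copar of the structures denoted by its children. We call this copar the *trunk* of the node.

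The structure of the frame is the one denoted by its root. It is unit-free, with six atoms per leaf. It is provable: send every token to its leaf, where $\vdash b,\ \bar b\otimes c\otimes d,\ \bar c,\ \bar d$ remains.

We describe the later structures of a proof by *positions*. In a position some leaves are *live*. Each live leaf denotes a structure $Q_\ell$ made of literals of its colour and occurrences of $1$. A node is *branching* if at least two of its children lead to live leaves. Tokens lie on branching ancestors of their own leaves, which are live. In a key, the factor $\bar b_\ell$ may have become $[b_\ell ⅋ \bar b_\ell]$ or $1$, or may have disappeared. The structure is read off as before, omitting dead leaves and non-branching inner nodes. A node with a token is *occupied*.

**Lemma 3.2.** *Every structure in an MLSdli proof of the structure of a frame is described by a position. Each step acts inside a key or inside some $Q_\ell$, or does one of the following.*

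- *A token **hops** to the next occupied node on the way to its leaf. If there is none, it is absorbed into $Q_\ell$. This step is a switch.*
- *A lock is absorbed into its key, which lies at the same node.*
- *A leaf with no remaining tokens dies. If a node thereby ceases to branch, all its tokens **slide** to the next branching node below it, or into the only live leaf below it.*

*A lock neither hops nor is absorbed by a switch while its key lies strictly above it. No token ever passes an occupied node without stopping there.*

*Proof.* We use induction on the proof. There is no $\bot$. Since $\mathsf{ai}{\downarrow}$ deletes both literals of a variable, $Q_\ell$ contains $\bar c_\ell,\bar d_\ell$ as long as the key is a token. It also follows that no token of colour $\ell$ remains when $Q_\ell=1$.

The only atomic items at an inner node are locks. So $\mathsf{ai}{\downarrow}$ acts inside a key or some $Q_\ell$. The same holds for $\mathsf u_2{\downarrow}$, unless it deletes an entire $Q_\ell=1$. That is the third case, where the slide is just associativity of par.

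Consider a switch in the par at an inner node. Distinct colours cannot interact.

Suppose the trunk is moved into a key of colour $\ell$. It enters one factor, and another factor is $c_\ell$ or $d_\ell$. The unique complement of that literal lies in the trunk. The two literals would end up in different factors of a copar, so the premise would be unprovable by Proposition 1.6. Hence only its own lock can enter a key.

Finally, suppose a token of colour $\ell$ is moved into the trunk. The target $R$ is a single factor of the trunk and contains a literal of colour $\ell$. So $R$ is the par at the next occupied node on the way to $\ell$. If there is no such node, $R$ is $Q_\ell$ or a factor of $Q_\ell$. This is a hop. If the token is the lock, $R$ must contain $\bar b_\ell$, so the key is already lower.

The last assertion holds because occupied nodes are branching. ∎

**The frames.** Fix an integer $K\ge4$, and put $N=K^{2K}$ and $W_0=2KN$. For $1\le j\le K$, let $\nu_j$ be the uniform distribution on the $K^{2j}$ multiples of $N/K^{2j}$ in $\{1,\dots,N\}$. Define
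$$
\mu=\sum_{j=1}^Kp_j\nu_j,\qquad p_j=\frac1{j(j+1)}\ \ (j<K),\qquad p_K=\frac1K .
$$
Then $\sum_{i\ge j}p_i=1/j$, and $1/(KN)\le\mu(y)\le K^{-2}$ for every $y$. The entropy of $\mu$ satisfies
$$
H(\mu)\le\log K+\sum_j p_j\,2j\log K=O(\log^2K).
$$

For real $w\geq2$ we define a tree $F(w)$.

- If $w<W_0$, it is a star with $\lceil w\rceil$ leaves. Their locks are placed at the root of the whole frame.
- Otherwise it has a *spine of weight $w$*, with nodes $1,\dots,N$ in order from its root. Node $y$ has two children: the *side tree* $F(w\mu(y))$ and node $y+1$. Node $N+1$, the *sink*, is a star with $N\lceil w/(KN)\rceil$ leaves. Exactly $\lceil w/(KN)\rceil$ of their locks are placed at each spine node.

By induction, $F(w)$ has at least $w$ leaves.

**Lemma 3.3.** *In any proof of the structure of the frame $F(W)$, at least $w/2$ hops start on each spine of weight $w$.*

*Proof.* Call the tokens initially at spine node $x$ *pile $x$*. A pile keeps its name when it slides along the spine to an unoccupied node, and tokens that arrive at its node join it. It *ends* when it becomes empty, slides onto another pile, or slides off the spine. It is *free* if it ends by sliding onto another pile, or to or beyond the sink. Otherwise it is *paid*.

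Every pile ends, and no two end at the same step. Since tokens cannot overtake, every occupied spine node below a pile carries one of these piles.

Arrange $1,\dots,N$ in a binary search tree in which each subtree has at its root the pile that ends last. This is a Cartesian tree [15]. On the path from the root to $y$, call $x$ an *upper pile of $y$* if $x\le y$, and a *lower pile of $y$* if $x>y$. Such an $x$ ends later than every other pile between $x$ and $y$ inclusive. The upper piles $x_1<\dots<x_m=y$ end in reverse order.

*(a) If $x_j$ is free, every key of side tree $y$ hops out of $x_1,\dots,x_j$.*

When $x_j$ ends, all other piles in $[x_j,y]$ have ended. Being free, it has then slid along the spine past node $y$, so side tree $y$ is dead. Thus the key reached its leaf while $x_1,\dots,x_j$ still existed. While the side tree was live, those piles lay at or above node $y$. The key had to enter each of them and leave it by a hop.

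*(b) A key whose lock starts at $y$ hops out of every paid lower pile of $y$. If $y$ is paid, it also hops out of every upper pile of $y$.*

Let $z$ be $y$ or a lower pile of $y$, and suppose $z$ is paid. Follow the lock until the key reaches it, and follow the key thereafter. Until the followed token reaches pile $z$, it lies in one of the piles $y,\dots,z-1$. These all end before $z$, so it does reach $z$. Its destination is in the sink and $z$ is paid, so it leaves $z$ by a hop. The lock cannot hop before the key arrives, so this is a hop of the key.

If $z=y$, the key has therefore reached pile $y$ while all the other upper piles existed. It must have hopped out of each of them. This proves (b).

Now follow the path to $y$ up to its first free upper pile, or to its end if there is none. Write $\mathsf u$ for each paid upper pile met and $\mathsf l$ for each paid lower pile met. Call the resulting word $\omega(y)$. Assign $y$ to the first applicable case below.

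1. *The word has at least $K$ letters $\mathsf l$; or it has at least $K$ letters $\mathsf u$ and there is no free upper pile.* By (b), the keys whose locks start at $y$ make at least $K\cdot w/(KN)=w/N$ hops.

2. *The word has at least $K$ letters $\mathsf u$ and there is a free upper pile.* By (a), the keys of side tree $y$ make at least $Kw\mu(y)\ge w/N$ hops.

3. *There is no free upper pile.* The word has fewer than $K$ letters of each kind. It determines $y$, because the path turns left at every free pile and ends at the last letter. So there are fewer than $4^K$ such $y$.

4. *There is a free upper pile, and the word has $j-1<K$ letters $\mathsf u$ and fewer than $K$ letters $\mathsf l$.* Let $D_j$ be the set of these $y$.

In case 4 there are at most $K^j$ possible words. A word determines the node of the search tree reached after its last letter. From there the path runs left through free piles, and then stops at one of them or turns right. These piles and their right subtrees form an interval. Hence $D_j$ is a union of at most $K^j$ intervals. For $i\geq j$ this gives
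$$
\nu_i(D_j)\ge |D_j|/N-K^j/K^{2i}\ge |D_j|/N-K^{-j}.
$$
By (a), the keys of the side trees in $D_j$ make at least
$$
jw\mu(D_j)\ge w\bigl(|D_j|/N-K^{-j}\bigr)
$$
hops.

Different values of $y$ concern different keys. The total is therefore at least
$$
w\Bigl(1-\frac{4^K}N-\frac1{K-1}\Bigr)\ge \frac w2 .\qquad ∎
$$

*Proof of the lower bound in Theorem 3.1.* Given a large $W$, take the greatest $K$ with $W_0^2\le W$. Then $\log W=\Theta(K\log K)$.

Since $\mu\le K^{-2}$, spines in $F(W)$ are nested to depth $O(K)$. The weights at each depth sum to at most $W$, and a spine of weight $w$ has at most $2w/K$ sink leaves. The other stars have total weight $W$, and so have at most $2W$ leaves. The structure therefore has size $O(W)$.

At each spine,
$$
w\log w=wH(\mu)+\sum_y w\mu(y)\log(w\mu(y)).
$$
Summing over all spines, and using that the terminal stars have weight less than $W_0$, we obtain
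$$
H(\mu)\sum_{\text{spines}}w\ \ge\ W\log(W/W_0)\ \ge\ \tfrac12W\log W .
$$
By Lemma 3.3, every proof has $\Omega(W\log W/\log^2K)$ switches. Finally, $\log K=\Theta(\log\log W)$. ∎

### 3.2. The Upper Bound

We flatten sites on a schedule, so that few non-flat sites lie on any path. The interaction condition is an obstacle, since an item may be unable to move until a long chain of other items has moved. We compress such chains by moving their items into one another. The proof adapts three ideas from data structures: the merging schedule of Bentley and Saxe [2], the subdivision of time used for offline spanning trees [7], and the potential of pairing heaps [8].

Fix a provable unit-free structure of large size $n$, and a plan for its canonical layout. Call the elements of the sets $\Gamma(v)$ *members*, and call the leaves of the plan *links*. Let $|v|$ be the number of links in the subtree of $v$.

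Each of these links joins the members of $\Gamma(v)$ that contain its literals. The resulting graph is connected. Indeed, it arises from the connected graphs of the children by identifying all their pieces. In particular $|\Gamma(v)|\le|v|+1$.

Starting at the root, choose spanning trees $\mathcal T(v)$ of these graphs. For a child $c$ of $v$, let $\mathcal T(c)$ contain all links of $\mathcal T(v)$ that belong to the subtree of $c$. This is possible because splitting a vertex creates no cycle. The other links of $\mathcal T(c)$ are *new at $c$*. A link is new at most once.

**Stages.** Put $B=\lceil(\log n)^{1/10}\rceil$, and let $J$ be a power of two in $[\log B,B]$. A child $c$ of $v$ is *steep* if it is a leaf or $|c|<2^{-J}|v|$. Let $s_J$ be the sum of $|c|$ over steep inner nodes.

Along any branch, the numbers $\delta=\log(|v|/|c|)$ sum to at most $\log n$. The powers of two below $\delta$ sum to at most $2\delta$. Hence $\sum_JJs_J\le n\log n$. There are $\Omega(\log B)$ choices of $J$, so we can fix one with
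$$
s_J=O\bigl(n\log n/(J\log B)\bigr).\tag{1}
$$

Join a node to its non-steep child whenever it has exactly one. This partitions the inner nodes into paths, called *stages*. For a stage $\sigma$, write $\Gamma(\sigma)$ and $\mathcal T(\sigma)$ for the data of its first node. The site of that node is the *home* of $\sigma$. The *time* of $\sigma$ is the number of stages preceding it on its branch.

Passing to a following stage multiplies $|v|$ by at most $1-2^{-J}$. So all times are less than $\Lambda$, the least power of two exceeding $2^J\ln n$. We have
$$
\log\Lambda=O(J),\qquad k:=\lceil\log_B\Lambda\rceil=O(J/\log B).\tag{2}
$$

A member of $\Gamma(\sigma)$ is a *terminal* of $\sigma$ if at least one of the following holds:

- it is *newborn*, that is, $\sigma$ is the first stage on its branch with this member in $\Gamma(\sigma)$;
- it is principal at a node of $\sigma$;
- it meets a link that is new at a child of a node of $\sigma$.

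There are $O(n)$ terminals over all stages. Every stage has a newborn member, since the pieces of its first node are newborn. Let $Z(\sigma)$ be the smallest subtree of $\mathcal T(\sigma)$ containing the terminals. The definitions give the following property.

> (P) A non-terminal passes to a following stage, or to a leaf, with its incident tree links unchanged. Adjacent non-terminals pass to the same one.

**Packs.** During the construction, $\Gamma(v)$ is partitioned into *packs*, each connected in $\mathcal T(v)$. A pack forms a single item of the current layout. One member is its *head*, and the others have been moved inside the head. Associate with each member the node where it is principal, or its leaf if it is an atom. The node of the head will be an ancestor of the nodes of all other members of the pack.

At an inner node $v$, two packs in the same site that are joined by a link $e$ of $\mathcal T(v)$ can be *merged* with one $\mathsf{dlis}$. To see this, note that the nodes of both heads lie on the branch of $e$. They are distinct, since otherwise the two packs would be the two literals of $e$, and connectedness would make $v$ a leaf. Move the pack with the later head into the earlier head, choosing the site on the branch of $e$. This site contains the other literal of $e$. It is non-flat because it was non-flat initially and has only received items.

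When we *open* a node, its principal member is the head of its pack. That pack is dissolved. The packs previously moved into the head are *released* intact, and the pieces become singleton packs. Opening is bookkeeping and costs no inference.

To *fetch* a pack is to move it by Lemma 1.4. A set of packs in enclosing sites can be fetched into a non-flat site if each is connected, through that set, to a member already there. We fetch them in order of this connection.

**The construction.** A *call* starts at the root or at a steep node $v$, when the site of $v$ holds exactly the packs of $\Gamma(v)$. It reduces this site to $1$. Initially all packs are singletons.

At a leaf, the call applies $\mathsf{ai}{\downarrow}$. Otherwise it treats the stages reachable from $v$ through non-steep children. The *clock* of such a stage, and of its home, is the number of stages preceding it in the call. Put
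$$
\operatorname{Ret}(t)=\{B^i\lfloor t/B^i\rfloor:0\le i\le k\}.
$$
This set contains $0$ and $t$. The clocks *dropped at $t$* are those in $\operatorname{Ret}(t-1)\setminus\operatorname{Ret}(t)$. They form a final segment of $\operatorname{Ret}(t-1)$.

For $t=0,1,\dots$, first perform (A) for all stages of clock $t$, omitting it when $t=0$. Then perform (B) and (C) for each of them.

- **(A)** Fetch into the home of $\sigma$ all packs of $\Gamma(\sigma)$ that lie in homes with clocks dropped at $t$.
- **(B)** Fetch into the home all packs meeting $Z(\sigma)$. Merge them into one, in the order specified in Lemma 3.6.
- **(C)** Open the nodes of $\sigma$ in turn. For each steep child $c$, fetch the packs of $\Gamma(c)$ into its site and make a call. Delete the resulting factors $1$ where possible. If the node has exactly one non-steep child, the items of that child's site thereby become items of the home.

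At the end of the call, delete the remaining factors $1$.

**Lemma 3.4.** *The construction can be carried out in MLSdli. Each fetch costs at most $k+2$ switches.*

*Proof.* Each member opened in (C) is a terminal or a piece created during the stage. It is therefore in the home. The same holds for members meeting a link that is new at a child of the opened node.

We maintain the following invariant, from the completion of (B) onwards. For every home of the call that equals or encloses the current home, the members of $\Gamma(u)$ inside it form a connected set $C$ in $\mathcal T(u)$, where $u$ is the current node.

Opening $u$ preserves this. Each component of $\mathcal T(u)-C$ is attached by one link, and contains neither the principal member nor an end of a new link. It therefore passes to one child $c$ and is still attached by one link in $\mathcal T(c)$. Removing such components leaves $\mathcal T(c)$ connected.

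In (A), the members inside the outermost dropped home form a connected set. This set includes the pieces in the new home, so the fetches are possible. In (B), the connected tree $Z(\sigma)$ includes those pieces, so again the fetches are possible, and the invariant persists for the enclosing homes.

For the new home itself there are three cases. At clock $0$ it contains all of $\Gamma(\sigma)$. If a clock was dropped, its content after (A) is connected. Otherwise it contains pieces and released packs, and each released pack is connected to a piece within the home. In each case its content is connected after (B).

The fetches in (C) are possible because $\Gamma(c)$ is connected. All fetches end in sites that were non-flat initially and have so far only received items.

After (A) has been performed for all stages of clock $t$, a dropped home on the path to any of these stages contains only the copar leading to later homes. It is flat and stays flat. A fetch therefore passes only homes with clocks in $\operatorname{Ret}(t-1)$ during (A), or in $\operatorname{Ret}(t)$ afterwards, before reaching its target. Each of these sets has at most $k+1$ elements. ∎

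It remains to count merges. A stage $\sigma$ *visits* the vertices of $Z(\sigma)$. A visit is *plain* if the member is a non-terminal of degree two in $Z(\sigma)$. It is *regular* if it is plain and the preceding visit to that member was plain with the same two links. Every plain visit has a preceding visit, since newborn members are terminals.

**Lemma 3.5.** *There are $O(n\log\Lambda)$ irregular visits.*

*Proof.* The leaves of $Z(\sigma)$ are terminals. So there are $O(n)$ non-plain visits, and $O(n)$ visits immediately following them.

It remains to count consecutive plain visits to a member $p$ that use different pairs of links. Let $I$ be the smallest dyadic interval containing their two times. Let $\rho$ be the stage on the branch of $p$ at the first time of the second half of $I$. Then $p\in\Gamma(\rho)$. A given pair $(p,I)$ arises at most once.

Mark a member of $\Gamma(\rho)$ if, as a subformula of the initial structure, it is or contains a terminal of a stage with time in $I$.

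Suppose $p$ is unmarked. By (P), its incident tree links are constant along its branch throughout $I$. Suppose one of them leads, in $\mathcal T(\rho)$, to a subtree with no marked member. The members of that subtree are not newborn during $I$. By (P), the same subtree hangs from $p$ throughout $I$, and it has no terminals. Thus neither visit uses this link.

The two visits use at least three links in all. Hence $p$ is marked, or has degree at least three in the subtree spanned by the marked members. The number of such $p$ is at most twice the number of marks.

The sets $\Gamma(\rho)$ at a given time have disjoint atoms. So each terminal produces at most one mark for each of the $O(\log\Lambda)$ dyadic intervals containing its time. ∎

**Lemma 3.6.** *The merges in (B) can be ordered so that their total number is $O(n\log^2\Lambda)$.*

*Proof.* For a link $e$, let $M(e)$ be the pack formed by the latest merge across $e$. Put $\phi(e)=\log\min(\Lambda,|M(e)|)$, where $|M(e)|$ counts members. Put $\phi(e)=0$ before the first such merge. Dissolving a pack does not change $\phi$.

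The *amortized cost* of a merge is one plus the change in $\phi$. It is at most $1+\log\Lambda$. The total amortized cost bounds the number of merges.

Consider a maximal path of regularly visited members in $Z(\sigma)$. Let $e_0,\dots,e_r$ be its links, including the two at its ends. Call such a path a *run*.

All members of the run have their preceding visit at the same stage $\sigma'$. Indeed, take the latest of these visits. It used the same two links, so it also visited the neighbours in the run, and the argument propagates along the run.

Let $Y$ consist of the run and the subtrees hanging from it in $\mathcal T(\sigma')$ outside $Z(\sigma')$. It contains no terminal of $\sigma'$. No stage strictly between $\sigma'$ and $\sigma$ visits $Y$. To see this, take the first one that does. By (P), $Y$ is unchanged up to that stage. Its tree $Z$ also contains a newborn member, which is outside $Y$. So it visits the run, a contradiction.

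Consequently no member of $Y$ has been opened since step (B) of $\sigma'$. No merge has used a link meeting $Y$ since then either.

Let $f_0,\dots,f_q$ be those links among $e_0,\dots,e_r$ that now join different packs. If there are none, the run needs no merge. Otherwise let $X_j\subseteq Y$ be the pack between $f_{j-1}$ and $f_j$.

After (B) in $\sigma'$, all the $X_j$ and $M(f_j)$ were constituents of the single pack formed there. Its constituents are pairwise nested or disjoint. Each $M(f_j)$ has since been dissolved, so its head lies outside $Y$. Being connected, it contains both ends of $e_0$ or both ends of $e_r$. In the first case it includes $X_1,\dots,X_j$. In the second it includes $X_{j+1},\dots,X_q$.

If the first case holds for $f_i$, it holds for every $f_j$ with $j<i$. Indeed, $M(f_j)$ was formed before $M(f_i)$, so it does not extend across $f_i$.

We may thus split $X_1,\dots,X_q$ into a left part and a right part. Read the left part from left to right and the right part from right to left. In each, the old pack $M(f)$ of an internal link $f$ includes all packs preceding $f$ in that part.

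Divide each part greedily into consecutive *groups*, each consisting of one pack or having at most $\Lambda$ members in total. Two consecutive groups have more than $\Lambda$ members together. So the run has $O(1+|Y|/\Lambda)$ groups.

Within a group, merge the packs in consecutive pairs, and then merge the pairs in order. Let $w_j$ be the number of members in the first $j$ pairs. For $j\ge2$, consider the link inside pair $j$ and the link joining it to the preceding pairs. Both had potential at least $\log w_{j-1}$. Their new potentials are $\log(w_j-w_{j-1})$ and $\log w_j$. With $x=w_j/w_{j-1}$, the two merges have amortized cost at most
$$
2+\log(x-1)+\log x\le3\log x,
$$
because $4(x-1)\le x^2$. This telescopes to at most $3\log\Lambda$. The first pair and a possible unpaired last pack cost $O(\log\Lambda)$. So a group costs $O(\log\Lambda)$.

Now perform all remaining merges in any order. Their number is bounded by a constant times the number of groups and irregular visits.

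The number of runs in a stage is at most its number of irregular visits. The sets $Y$ belonging to stages of the same time have total size at most $n$, and there are at most $\Lambda$ times. By Lemma 3.5, there are $O(n\log\Lambda)$ groups and remaining merges in all. Each has amortized cost $O(\log\Lambda)$. ∎

*Proof of the upper bound in Theorem 3.1.* Let $m^*$ be the number of merges. By Lemma 3.6 and (2), $m^*=O(nB^2)$ and $k=O(B)$. Step (B) makes $O(n+m^*)$ fetches in total.

For (A), consider a pack in a home of clock $s>0$, and let $B^i$ be the greatest power of $B$ dividing $s$. That clock is dropped at $s+B^i$. After at most $B-1$ such moves the exponent $i$ increases. So a pack is fetched at most $Bk$ times in succession by (A).

Each such sequence begins when the pack appears as a piece or is released. This is because the pack formed in (B) is dissolved immediately, and clock $0$ is never dropped. There are $O(n+m^*)$ such events. Steps (A) and (B) therefore cost
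$$
O\bigl((n+m^*)Bk^2\bigr)=O(nB^5)=O(n\sqrt{\log n}).
$$

Step (C) makes at most $|c|+1$ fetches for each steep child $c$. By (1) and (2), they cost
$$
O\bigl(k(s_J+n)\bigr)=O\bigl(n\log n/\log^2B+nB\bigr).
$$
There are $n-1$ steps other than switches, and $\log B=\Theta(\log\log n)$. ∎

## 4. Interaction and Short Proofs in Classical Logic

The system KSu of [11] uses $\lor,\land,\mathsf t,\mathsf f$ in place of $⅋,\otimes,1,\bot$. It has the rules of MLSu and the following further rules, written from conclusion to premise and applicable in any context:
$$
R\Rightarrow\mathsf f\ \text{ (weakening)},\qquad R\Rightarrow[R\lor R]\ \text{ (contraction)},\qquad [\mathsf t\lor\mathsf t]\Rightarrow\mathsf t,\qquad(\mathsf f\land\mathsf f)\Rightarrow\mathsf f .
$$
KSdli replaces $\mathsf s$ by $\mathsf{dlis}$. Under this translation $\mathsf t$ and $\mathsf f$ are complementary atoms, and Lemma 1.4 remains valid. The size of a proof is the total number of atom occurrences in it.

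**Theorem 4.1.** *Every KSu proof can be transformed into a KSdli proof of the same structure with polynomial increase in size.*

*Proof.* Contraction and weakening allow us to *pad* any substructure $R$ to $[R\lor\mathsf f]$, and $\mathsf u_1{\downarrow}$ undoes this. Padding a conjunction will mean padding one of its conjuncts. Let $\Pi$ be a proof of $F$. By a disjunct of $F$ we mean an item of its root site.

*First we arrange that the complement of each literal of $F$ occurs in a disjunct that is a conjunction.* Suppose this fails for $a$. If $\bar a$ does not occur, weaken every $a$ to $\mathsf f$. Otherwise $\bar a$ is itself a disjunct. For each occurrence of $a$, copy $\bar a$, move the copy to the site of that occurrence, and apply $\mathsf{ai}{\downarrow}$. Then weaken every $\bar a$ to $\mathsf f$.

In both cases we have substituted complementary units for $a,\bar a$ in $F$. The same substitution in $\Pi$ gives a KSu proof of the result, in which instances of $\mathsf{ai}{\downarrow}$ on $a$ become instances of $\mathsf u_1{\downarrow}$. Repeat until the condition holds. If $\mathsf t$ is now a disjunct, weaken and delete the other disjuncts, and we are done.

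*Next we create an additional disjunct $G$ that is a conjunction containing both units.* If $F$ contains $\mathsf t$, copy the disjunct containing it and pad the copy.

Otherwise $F$, being valid, contains a literal $a$. Take separate copies $D,D'$ of conjunctive disjuncts containing $a,\bar a$ respectively. Move $D$ to the site of $\bar a$ in $D'$. Then move $\bar a$ to the site of $a$ in $D$, apply $\mathsf{ai}{\downarrow}$, and pad the resulting conjunction. In either case $G$ has size at most $2|F|+1$.

*Finally we simulate $\Pi$.* Keep $G$ and one copy of $F$ in reserve, and run $\Pi$ on another copy of $F$. Steps other than switches are copied.

For a switch moving $U$ next to $R$, pad $R$, and let $s$ be the site of $[R\lor\mathsf f]$. Move a copy of $G$ to $s$. This is allowed because $G$ contains $\mathsf t$. Now $s$ contains both units. Treat each disjunct of $U$ as follows.

- A conjunction is padded, moved to $s$, and unpadded.
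- The unit $\mathsf t$ is moved directly.
- The unit $\mathsf f$ is deleted and recreated in $s$ by padding.
- A literal $a$ occurs in $F$, since no rule creates literals upwards. Move to $s$ a padded copy of a conjunctive disjunct of the reserve that contains $\bar a$. Then move $a$.

Weaken and delete the auxiliary disjuncts in $s$. This leaves the premise of the switch. When $\Pi$ is finished, weaken and delete the reserve.

Each step of $\Pi$, and each preparatory step, requires polynomially many inferences on structures of polynomial size. ∎

## 5. Discussion

For MLL with units, MLSdli can be refined so that every derivation has at most $n\log n$ steps. On unit-free structures, its restrictions lengthen shortest proofs by a worst-case factor of $\Theta(\log n/(\log\log n)^2)$ relative to MLSu. The proofs attaining the matching upper bound are built from a given plan, and we do not claim that they are short-range. None of these bounds gives an efficient decision procedure, since MLL is NP-complete [14].

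With units in the conclusion, our results place the worst-case length of shortest proofs between $\Omega(n\log n/(\log\log n)^2)$ and $n\log n$. The exact order remains open in that case. The argument of Section 3.2 uses the connectedness of the graph of links, which can fail in the presence of $\bot$.

Theorems 2.5 and 2.6 are separate refinements. We do not know an efficiently computable selection rule that gives the advantages of both. In classical logic, Theorem 4.1 shows that every polynomial-size KSu proof has a polynomial-size counterpart in KSdli. Its proof also shows that contraction and weakening can manufacture interactions, so a stronger control of classical proof search has to constrain those rules as well.
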